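\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\renewcommand{\phi}{\varphi}
\def\O{\mathbf O}
\def\F{\mathbf F}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathcal T}
\newcommand{\Fa}{\mathcal F}
\newcommand{\Bool}{\mathsf{Bool}}
\newcommand{\Rp}{\mathbb R_{\ge 0}}

\title{Trading Unknown Facts for Contrary-to-Duty Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
An agent who is unsure of the facts can more easily follow norms that are conditioned on its own
beliefs. We ask how many decisions such a norm must mention if it is to stand in for norms about
unknown facts. The setting is the Doxastic Norm Compliance Optimization Problem of Engesser and
Ciabattoni. We assume that deciding does not affect the agent's uncertainty, and we require the new
norms to use the same decision atoms and to work under every decision constraint. Suppose that $u$
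facts are unknown, that each original norm mentions one decision, and that each new norm may mention
$k$. We show that the best approximation factor that can be guaranteed for all such problems, of any
size, lies between $(2^u/k^2)^{1/k}$ and $(2^u/k^2)^{1/k}+10$. For each fixed $\rho>1$, the least $k$
that guarantees the factor $\rho$ is $(u-2\log_2u)/\log_2\rho+O_\rho(1)$. Both results extend to
original norms with several decisions. The upper bounds rest on a homogeneous analogue of the
Chebyshev polynomials that is bounded on the unit cube.
\end{abstract}

\section{Introduction}
Autonomous systems are subject to norms whose conditions they often cannot check. A care robot must
not disturb a sleeping patient, but it may not know where the patient sleeps. Engesser and
Ciabattoni~\cite{EC26} model such situations by the Doxastic Norm Compliance Optimization Problem
(DNCOP), in which an agent minimizes the weight of the violated norms in the worst case compatible
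with its beliefs. They single out \emph{local} DNCOPs, whose conditions speak only about the agent's
beliefs, and reduce them to weighted partial MaxSAT. In their running example, two factual norms are
rewritten by hand into local ones.

Carrying out such a rewriting in general meets two obstacles. First, the designer does not know
which options the agent will have, so the new norms must rank all decisions reasonably well. Second,
two risks add up only if they can materialize together, and a norm about a single action cannot say
which risks do. The framework has a remedy for this. The agent has correct beliefs about its own
decisions, so a local norm can say: if you vacuum this room, then at least leave its light off. This
has the shape of a contrary-to-duty (CTD) norm. We call the number of decision atoms in a norm its
\emph{width}, and we ask: \emph{how much width is needed to make up for $u$ unknown facts?}

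Several lines of work bear on this question. Weighted formulas with at most $k$ variables represent
the pseudo-Boolean functions of degree at most $k$~\cite{CEL06,UCEL09}. In robust optimization,
replacing $L$ scenarios by their average loses a factor of at most $L$~\cite{ABV09}. Chassein and
Goerigk~\cite{CG16} improve this factor by keeping several aggregated scenarios, which a local DNCOP
cannot do. Closest to our problem, Balcan et al.~\cite[Sect.~3.2]{BCIW12} use the sum of $k$-th powers
to approximate a maximum of $L$ nonnegative additive functions within $L^{1/k}$ by the $k$-th root of a
polynomial of degree $k$. Barvinok and Veomett~\cite[Sect.~2.3]{BV06} use the same polynomial to
approximate the cube, in connection with Barvinok's approximation of arbitrary symmetric convex
bodies~\cite{Bar03}; see also~\cite{AKH19}. Li~\cite{Li26} recently determined the optimal order for
the cross-polytope. We are not aware of a result giving the optimal constant for the maximum when $k>2$.

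We answer the question for DNCOPs whose uncertainty is unaffected by the decision, and for rewritings
that introduce no new decision atoms. The \emph{loss} of a rewriting is the factor by which following
it can exceed the optimal worst-case violation count, under any decision constraint. Let
$\lambda(u,r,k)$ be the least loss that can always be achieved when $u$ facts are unknown and norms
of width $r$ are replaced by local norms of width $k\ge r$. Neither set of norms is bounded in size.
With $K=\lfloor k/r\rfloor$, we prove
\[
  (2^u/K^2)^{1/K}\;\le\;\lambda(u,r,k)\;\le\;(2^u/K^2)^{1/K}+10
\]
(Theorem~\ref{thm:loss}). For a fixed loss $\rho>1$, the least sufficient $K$ is
$(u-2\log_2u)/\log_2\rho+O_\rho(1)$ (Theorem~\ref{thm:width}). To stay within a factor of two when
$r=1$, for instance, one needs width $u-2\log_2u+O(1)$: almost one further decision per norm for each
unknown fact.

The proof first identifies $\lambda$ with an extremal constant for homogeneous polynomials
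(Theorem~\ref{thm:reduction}). The lower bound then follows from Markov's inequality. The main work
is to match it, because sums of powers turn out not to be optimal. The polynomials that we construct
also sharpen the bounds of~\cite{BCIW12,BV06} quoted above (Corollary~\ref{cor:beyond}).

\section{Preliminaries: Doxastic Norm Compliance}
We recall what we need from~\cite{EC26}. The logic LDLB has the formulas and \emph{objective atoms}
\[
  \phi::=\omega\mid B_i\phi\mid\neg\phi\mid\phi\land\phi,\qquad
  \omega::=p\mid O\omega\mid F\omega\mid\O(\omega|\phi)\mid\F(\omega|\phi).
\]
Its models are multi-agent KD45 Kripke models whose worlds assign truth values to the objective
atoms, subject to the detachment conditions $\O(\omega|\phi)\land\phi\to O\omega$ and
$\F(\omega|\phi)\land\phi\to F\omega$. A \emph{state vocabulary} $\Sigma$ is a finite set of
\emph{atoms}, that is, objective atoms prefixed by a possibly empty sequence of operators $B_i$ or
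$B_i\neg$ in which consecutive agents differ. It is closed under removing the first operator and under
taking contents of norms, and the conditions of its norms lie in the set $\Bool(\Sigma)$ of Boolean
combinations. We fix an acting agent $a$ and write $\Sigma^a$ for the atoms beginning with $B_a$.

A DNCOP is a tuple $\Delta=(\Sigma,\T,\Fa,\D,\chi,N,v)$. The objective atoms in $\D$ are the
\emph{decision atoms}, and $\Sigma$ is the disjoint union of the true atoms $\T$, the false atoms
$\Fa$, and $\overline\D=\{\delta,B_a\delta,B_a\neg\delta\mid\delta\in\D\}$. The \emph{decision
constraint} $\chi\in\Bool(\D)$ says which decisions $d\subseteq\D$ are available. Each norm
$n\in N\subseteq\Sigma$ has a positive integer weight $v(n)$. Its \emph{violation condition} $\chi_n$
is $n\land\phi\land\neg\omega$ for $n=\O(\omega|\phi)$ and $n\land\phi\land\omega$ for
$n=\F(\omega|\phi)$. For $O\omega$ and $F\omega$ the conjunct $\phi$ is omitted.

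A pointed model \emph{realizes} $d$ if, for each $\delta\in\D$, the formulas $\delta$, $B_a\delta$ and
$\neg B_a\neg\delta$ are all true when $\delta\in d$ and all false otherwise. It is \emph{objectively
compatible} with $d$ if it realizes $d$ and agrees with $\T$ and $\Fa$. It is \emph{subjectively
compatible} with $d$ if it realizes $d$, agrees with $\T\cap\Sigma^a$ and $\Fa\cap\Sigma^a$, and its
actual world is $a$-accessible from itself. A decision is objectively (subjectively)
\emph{admissible} if such a model exists. Objective admissibility implies subjective
admissibility~\cite{EC26}. The \emph{subjective violation count} $f_\Delta(d)$ is the largest total
weight of the norms violated in a subjectively compatible model. It does not depend on $\chi$.

Finally, $\Delta$ is \emph{local} if all conditions of norms in $N$ lie in $\Bool(\Sigma^a)$ and,
whenever $\alpha$ is a norm in $N$ or the content of one, either $\alpha\in\D$ or exactly one of
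$B_a\alpha$, $B_a\neg\alpha$ is in $\T$.

\section{Localizing a DNCOP}
\subsection{Width and Open Atoms}
We begin by measuring how many decisions a norm mentions and how much the agent does not know. An
atom \emph{occurs} in $\chi_n$ if it is one of the atoms of which $\chi_n$ is a Boolean combination.

\begin{definition}
The \emph{width} of a norm $n$ is the number of $\delta\in\D$ for which $\delta$, $B_a\delta$ or
$B_a\neg\delta$ occurs in $\chi_n$. The width of $\Delta$ is the largest width of a norm in $N$.

An atom $\alpha\notin\D\cup\Sigma^a$ is \emph{open} if it occurs in some $\chi_n$ and neither
$B_a\alpha$ nor $B_a\neg\alpha$ is in $\T$. A \emph{scenario} for $d$ is the valuation of the open
atoms in some model subjectively compatible with $d$. We call $\Delta$ \emph{exogenous} if all
$d\subseteq\D$ are objectively admissible and have the same set of scenarios.
\end{definition}

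Open atoms may be ordinary facts, norms whose existence is in doubt, or beliefs of other agents.
Local DNCOPs have none. Exogeneity excludes that the agent rules out a scenario merely by deciding.

Our constructions need only a small part of the language. Let $U$ and $\D$ be disjoint sets of
propositional atoms. Let $N$ be a weighted set of norms $\O(\delta|\phi)$ and $\F(\delta|\phi)$ with
$\delta\in\D$ and $\phi\in\Bool(U\cup\{B_a\delta'\mid\delta'\in\D\})$. The associated \emph{plain}
DNCOP has
\[
  \T=N\cup\{B_an\mid n\in N\},\qquad \Fa=\{p,B_ap,B_a\neg p\mid p\in U\}.
\]
Plain DNCOPs are exogenous. To see this, fix $d$, take the subsets $x\subseteq U$ as worlds, let all
accessibility relations be universal, and let the objective atoms true at $x$ be
$x\cup d\cup N\cup\{O\delta,F\delta\mid\delta\in\D\}$. Detachment holds, every world is subjectively
compatible with $d$, and the world $\emptyset$ is objectively compatible with $d$. If $U=\emptyset$,
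the plain DNCOP is local.

From now on we identify decisions with vectors in $\{0,1\}^\D$.

\begin{lemma}\label{lem:max}
Let $\Delta$ be exogenous, of width at most $r$, with at most $u$ open atoms. Then
$f_\Delta=\max(c_1,\dots,c_{2^u})$ for polynomials $c_i$ of degree at most $r$ that are nonnegative on
$\{0,1\}^\D$.
\end{lemma}
\begin{proof}
In a subjectively compatible model, the atoms in $\overline\D$ are determined by $d$. The other atoms
of $\Sigma^a$ are determined by $\T$ and $\Fa$. So is every $\alpha$ with $B_a\alpha\in\T$ or
$B_a\neg\alpha\in\T$, because the actual world is reflexive. Hence, once a scenario is fixed, the
truth value of each $\chi_n$ is a function of at most $r$ coordinates of $d$, and the violation count
is a nonnegative polynomial of degree at most $r$. The set of scenarios is nonempty and independent of
$d$. We list its members with repetitions if there are fewer than $2^u$. \qed
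\end{proof}

\subsection{Localizations and Their Loss}
A designer who knew the decision constraint could simply make an optimal decision obligatory. We ask
instead for norms that guide the agent whatever its options are.

\begin{definition}
Let $\Delta$ be exogenous and $\rho\ge1$. A \emph{$k$-localization} of $\Delta$ is a local exogenous
DNCOP $\Delta'$ of width at most $k$ with the same decision atoms. It has \emph{loss at most $\rho$}
if, for every satisfiable $\chi\in\Bool(\D)$, every decision $d$ that minimizes $f_{\Delta'}$ subject
to $\chi$ satisfies
\[
  f_\Delta(d)\le\rho\cdot\min\{f_\Delta(d')\mid d'\models\chi\}.
\]
For $k\ge r\ge1$, let $\lambda(u,r,k)$ be the infimum of all $\rho\ge1$ such that every exogenous DNCOP
of width at most $r$ with at most $u$ open atoms has a $k$-localization of loss at most $\rho$.
\end{definition}

The next proposition removes the logic from the problem. Its translation of polynomials into norms
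follows the representation by weighted conjunctions in~\cite{CEL06,UCEL09}.

\begin{proposition}\label{prop:order}
An exogenous DNCOP $\Delta$ has a $k$-localization of loss at most $\rho$ iff some real polynomial $g$
of degree at most $k$ satisfies
\begin{equation}\label{eq:order}
  f_\Delta(d)>\rho f_\Delta(d')\ \Longrightarrow\ g(d)>g(d')\qquad\text{for all }d,d'\subseteq\D.
\end{equation}
\end{proposition}
\begin{proof}
A localization $\Delta'$ has loss at most $\rho$ iff $g=f_{\Delta'}$ satisfies~\eqref{eq:order}.
Indeed, if~\eqref{eq:order} holds and $d$ minimizes $g$ subject to $\chi$, then
$f_\Delta(d)\le\rho f_\Delta(d')$ for all $d'\models\chi$. If it fails for $d,d'$, the constraint with
exactly these two models shows that the loss exceeds $\rho$. By Lemma~\ref{lem:max} with $u=0$, the
function $f_{\Delta'}$ has degree at most $k$. This proves one direction.

Conversely, let $g$ satisfy~\eqref{eq:order}. We may assume that $g$ is multilinear. As
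\eqref{eq:order} consists of finitely many strict inequalities, we may perturb and rescale $g$ to have
integer coefficients. For $J\subseteq I\subseteq\D$ with $I\neq\emptyset$, choose $\delta\in I$ and let
$\phi$ be the conjunction, over $\delta'\in I\setminus\{\delta\}$, of $B_a\delta'$ if $\delta'\in J$
and $\neg B_a\delta'$ otherwise.\footnote{The empty conjunction is written
$B_a\delta\lor\neg B_a\delta$.} Put $n_{I,J}=\F(\delta|\phi)$ if $\delta\in J$, and
$n_{I,J}=\O(\delta|\phi)$ otherwise. This norm has width $|I|$ and is violated iff $d\cap I=J$.

Now consider each nonconstant monomial $\beta\prod_{\delta\in I}d_\delta$ of $g$. If $\beta>0$,
include $n_{I,I}$ with weight $\beta$. If $\beta<0$, include all $n_{I,J}$ with $J\ne I$, each with
weight $-\beta$. The resulting plain DNCOP with $U=\emptyset$ is a $k$-localization, and its violation
count differs from $g$ by a constant. \qed
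\end{proof}

\begin{example}\label{ex:robot}
A patient sleeps in room~1 if $p$ holds and in room~2 otherwise. A robot that does not know whether
$p$ holds can vacuum room $i$ ($\mathit{vac}_i$) and switch on its light ($\mathit{light}_i$).
Consider the plain DNCOP with the following norms of weight one:
\[
  \F(\mathit{vac}_1|p),\quad\F(\mathit{light}_1|p),\quad
  \F(\mathit{vac}_2|\neg p),\quad\F(\mathit{light}_2|\neg p).
\]
Two actions in the same room have subjective count $2$, and two actions in different rooms have
count $1$. Every $g$ of degree at most one satisfies
\[
  g(\{\mathit{vac}_1,\mathit{light}_1\})+g(\{\mathit{vac}_2,\mathit{light}_2\})
  =g(\{\mathit{vac}_1,\mathit{vac}_2\})+g(\{\mathit{light}_1,\mathit{light}_2\}),
\]
so no $1$-localization has loss below $2$. Now forbid all four actions unconditionally and add the two
CTD norms $\F(\mathit{light}_i|B_a\mathit{vac}_i)$, all with weight one. The new count is $0$, lies in
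$\{1,2\}$, or is at least $3$, according as the old count is $0$, $1$ or $2$. This $2$-localization
has loss $1$.
\end{example}

\begin{remark}
A localization is designed for one belief state. Localizations for different belief states can be
merged by conjoining each condition with a description of its state over
$\Sigma^a\setminus\overline\D$. This leaves the width unchanged.
\end{remark}

\section{Reduction to Homogeneous Polynomials}
A localization may use the particular norms of $\Delta$ in any way, and it only has to order decisions
approximately. We show that, in the worst case, this freedom does not help: it is optimal to apply one
fixed homogeneous polynomial to the violation counts of the scenarios.

A \emph{form} is a real homogeneous polynomial. For $y\in\Rp^L$ let $\|y\|=\max_iy_i$, and let
$S_L=\{y\in\Rp^L\mid\|y\|=1\}$.

\begin{definition}
For $j\ge1$, $R(L,j)$ is the least $R$ for which some form $P$ of degree $j$ satisfies $1\le P\le R$ on
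$S_L$, or equivalently $\|y\|^j\le P(y)\le R\|y\|^j$ on $\Rp^L$.
\end{definition}

The form $\sum_iy_i^j$ shows that $R(L,j)\le L$. The least value exists by compactness, since
$\max_{S_L}|P|$ is a norm on the forms of degree $j$.

\begin{theorem}\label{thm:reduction}
Let $u\ge1$, $k\ge r\ge1$ and $K=\lfloor k/r\rfloor$. Then
\[
  \lambda(u,r,k)=\min_{1\le j\le K}R(2^u,j)^{1/j},
\]
and the infimum defining $\lambda$ is attained. The value stays the same if only plain DNCOPs with all
weights equal to one have to be localized.
\end{theorem}
\begin{proof}
Let $L=2^u$. For the upper bound, let $P$ attain $R(L,j)=\rho^j$ with $j\le K$. Take $c_1,\dots,c_L$
from Lemma~\ref{lem:max} and put $g=P(c_1,\dots,c_L)$. Then $g$ has degree at most $jr\le k$, and
$f_\Delta^j\le g\le\rho^jf_\Delta^j$. This implies~\eqref{eq:order}.

For the lower bound, we define plain DNCOPs $\Delta_M$ for $M\ge1$. Let $|U|=u$. For each of the $L$
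valuations $x$ of $U$, take $M$ \emph{blocks} of $r$ decision atoms, all blocks being disjoint. A block
is \emph{odd} under $d$ if an odd number of its atoms lie in $d$. In each block of $x$ choose an atom
$\delta$, and include with weight one the norms
\[
  \F(\delta|\phi_x\land\mathit{even})\quad\text{and}\quad\O(\delta|\phi_x\land\neg\mathit{even}).
\]
Here $\phi_x$ describes $x$, and $\mathit{even}$ says that $B_a\delta'$ holds for an even number of the
other atoms $\delta'$ of the block. Let $s_x(d)$ be the number of odd blocks of $x$, and let
$s(d)=(s_x(d))_x$. Then $\Delta_M$ has width $r$, and $f_{\Delta_M}(d)=\|s(d)\|$.

Suppose that every $\Delta_M$ has a $k$-localization of loss at most $\rho$, and let $g_M$ be as in
Proposition~\ref{prop:order}. We symmetrize in the manner of Minsky and Papert~\cite{MP69}. For
$s\in\{0,\dots,M\}^L$, let $q_M(s)$ be the average of $g_M(d)$ over all $d$ with $s(d)=s$.

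We claim that $q_M$ is given by a polynomial of degree at most $K$. Write $g_M$ as a linear combination
of the functions $(-1)^{|d\cap I|}$ with $|I|\le k$. When the parities of all blocks are fixed, the
blocks are independent and every nonempty proper subset of a block is uniformly distributed. So
$(-1)^{|d\cap I|}$ has conditional average zero unless $I$ is a union of blocks, and then it is a union
of at most $K$ blocks. The conditional average of $g_M$ is therefore a multilinear polynomial of degree
at most $K$ in the parity bits. Given $s$, a product containing $e_x$ distinct parity bits of each $x$
has average $\prod_x\binom{s_x}{e_x}/\binom M{e_x}$, which has degree $\sum_xe_x$ in $s$. This proves
the claim.

Averaging~\eqref{eq:order} gives $q_M(s)>q_M(s')$ whenever $\|s\|>\rho\|s'\|$. In particular $q_M$ is
not constant. After subtracting a constant and multiplying by a positive number, we have $q_M(0)=0$,
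and the coefficient vector of $q_M$ has length one. A subsequence converges to a nonzero polynomial $q$
of degree at most $K$ with $q(0)=0$ and
\[
  q(s)\ge q(s')\quad\text{for all }s,s'\in\mathbb N^L\text{ with }\|s\|>\rho\|s'\|.
\]
Let $P$ be the homogeneous part of $q$ of highest degree $j$, so that $1\le j\le K$. Let $y,y'\in\Rp^L$
with $\|y\|>\rho\|y'\|$. Apply the last inequality to $\lfloor ty\rfloor$ and $\lfloor ty'\rfloor$,
divide by $t^j$, and let $t\to\infty$. This gives $P(y)\ge P(y')$.

Taking $y'=0$ shows that $P\ge0$ on $\Rp^L$. As $P\neq0$, its maximum on $S_L$ is positive. For
$y,y'\in S_L$ and $\eta>\rho$ we get $\eta^jP(y)=P(\eta y)\ge P(y')$. Hence
$\rho^j\min_{S_L}P\ge\max_{S_L}P>0$, and so $R(L,j)\le\rho^j$. \qed
\end{proof}

\section{A Homogeneous Analogue of the Chebyshev Polynomials}
It remains to estimate $R(L,j)$. We use two classical facts, writing $[z^j]h$ for the coefficient of
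$z^j$ in a power series $h$.
\begin{description}
\item[Markov's inequality~\cite{BE95}.] If a real polynomial $Q$ of degree at most $j$ satisfies
$0\le Q\le R$ on $[0,1]$, then $|Q'|\le j^2R$ on $[0,1]$.
\item[Carath\'eodory's lemma~\cite{Dur83}.] If $h$ is analytic with positive real part on the open unit
disc and $h(0)=1$, then $|[z^j]h|\le2$ for all $j\ge1$.
\end{description}
The lower bound adapts the argument of Nisan and Szegedy~\cite{NS94} for the degree of the OR function.

\begin{lemma}\label{lem:markov}
$R(L,j)\ge L/j^2$.
\end{lemma}
\begin{proof}
Let $P$ attain $R=R(L,j)$. Let $Q(w)$ be the expectation of $P$ at a random $0/1$ vector whose
coordinates are independently $1$ with probability $w$. Then $Q$ has degree at most $j$, and
$0\le Q\le R$ on $[0,1]$. Since $P(0)=0$, the derivative $Q'(0)$ is the sum of the values of $P$ at the
$L$ unit vectors. Thus $L\le Q'(0)\le j^2R$. \qed
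\end{proof}

Equality in Markov's inequality holds for shifted Chebyshev polynomials. To match
Lemma~\ref{lem:markov}, we therefore need a form that is a Chebyshev polynomial in the fraction of ones
on $0/1$ vectors, and that obeys the same bounds on the whole cube $[0,1]^L$. Substituting the mean of
$y$ into a Chebyshev polynomial does not give a form. We use a generating function instead. Put
\[
  \kappa(z)=\frac z{(1-z)^2}=\sum_{j\ge1}jz^j,\qquad
  C(z)=\frac{1+z}{1-z},\qquad
  m_j(y)=\frac1L\sum_{i=1}^Ly_i^j,
\]
and note that $C^2=1+4\kappa$.

\begin{definition}
For $y\in\mathbb R^L$ and $K\ge1$, let
\[
  G_y(z)=\frac1L\sum_{i=1}^LC(y_iz)^2=1+4\sum_{j\ge1}j\,m_j(y)z^j,\qquad
  \Phi_K(y)=\frac K4\,[z^K]\log G_y(z).
\]
\end{definition}
Since $G_{ty}(z)=G_y(tz)$, the polynomial $\Phi_K$ is a form of degree $K$.

\begin{example}
We have $\Phi_1=m_1$, $\Phi_2=4m_2-4m_1^2$, and $\Phi_3=9m_3-24m_1m_2+16m_1^3$. If $y$ is a $0/1$
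vector with a fraction $w=\sin^2\theta$ of ones, then $G_y(z)=(1-2z\cos2\theta+z^2)/(1-z)^2$. Hence
$\Phi_K(y)=\sin^2K\theta=(1-T_K(1-2w))/2$, where $T_K$ is the Chebyshev
polynomial.\footnote{The Chebyshev forms of Agrachev et al.~\cite{AKU19} are a different
homogenization, adapted to the Euclidean sphere.}
\end{example}

\begin{proposition}\label{prop:bounded}
For all $L,K\ge1$ and $y\in[0,1]^L$, we have $0\le\Phi_K(y)\le1$.
\end{proposition}
\begin{proof}
We start with an observation about arguments. Let $|z|<1$, $\operatorname{Im}z\ge0$ and $x\in[0,1]$.
From
\[
  C(xz)=\frac{1-x^2|z|^2+2ix\operatorname{Im}z}{|1-xz|^2}
\]
we see that $0\le\arg C(xz)\le\theta$, where $\theta=\arg C(z)<\pi/2$. Therefore
\begin{equation}\label{eq:sector}
  C(xz)^2\neq0\quad\text{and}\quad0\le\arg C(xz)^2\le2\theta<\pi.
\end{equation}
A positive combination of nonzero numbers in this sector is nonzero, and its argument lies between the
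smallest and the largest of their arguments.

We now truncate $y$ at a rising level. For $t\in[0,1]$ let $y^t_i=\min(y_i,t)$ and
$\psi(t)=\Phi_K(y^t)$. The function $\psi$ is continuous and piecewise polynomial, with $\psi(0)=0$ and
$\psi(1)=\Phi_K(y)$. It suffices to prove $0\le\psi'(t)\le Kt^{K-1}$ for every $t\in(0,1)$ that is not
a coordinate of $y$.

Let $w$ be the fraction of coordinates above $t$. If $w=0$, then $\psi'(t)=0$. Otherwise put
$A(z)=\frac1L\sum_{y_i<t}C(y_iz/t)^2$, so that $G_{y^t}(z)=(wC^2+A)(tz)$. Only the coordinates above
$t$ move with $t$, and $z\,(C^2)'(z)=C(z)(C(z)^2-1)$. Hence
\[
  \frac{\partial}{\partial t}\log G_{y^t}(z)=\frac1t\cdot\frac{wC(C^2-1)}{wC^2+A}(tz)
  =\frac1t\,(C-h)(tz),\qquad h=C\cdot\frac{w+A}{wC^2+A}.
\]
As $[z^K]C=2$, we obtain
\begin{equation}\label{eq:derivative}
  \psi'(t)=\frac K4\,t^{K-1}\bigl(2-[z^K]h\bigr).
\end{equation}

We claim that $h$ is analytic with positive real part on the unit disc. Its coefficients are real, so
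we may assume $\operatorname{Im}z\ge0$. By~\eqref{eq:sector}, neither $w+A$ nor $wC^2+A$ vanishes at
$z$. If the sum defining $A$ is empty, then $h=1/C$ and the claim is clear. Otherwise, at $z$,
\[
  0\le\arg(w+A)\le\arg A\le\arg(wC^2+A)\le2\theta.
\]
So $\arg h=\theta+\arg(w+A)-\arg(wC^2+A)$ lies in $[-\theta,\theta]$, which proves the claim. Since
$h(0)=1$, Carath\'eodory's lemma gives $-2\le[z^K]h\le2$, and~\eqref{eq:derivative} yields
$0\le\psi'(t)\le Kt^{K-1}$. \qed
\end{proof}

The form $\Phi_K$ can vanish on $S_L$. The next lemma, proved in the appendix, bounds it from below
wherever the power mean $m_K$ is small. A positive combination of $\Phi_K$ and $m_K$ is then bounded
from below on all of $S_L$.

\begin{lemma}\label{lem:spike}
\begin{enumerate}[label=(\roman*)]
\item If $y\in S_L$ and $\tau=m_K(y)^{1/K}$, then $\Phi_K(y)\ge(1-10\tau)K^2/L$.
\item For every $\sigma\in(0,1)$ there are $c>0$ and $K_0$, depending only on $\sigma$, such that
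$\Phi_K(y)\ge cK^2/L$ whenever $K\ge K_0$, $y\in S_L$ and $m_K(y)\le\sigma^K$.
\end{enumerate}
\end{lemma}

\section{Optimizing Loss and Width}
\subsection{The Least Loss for a Given Width}
We can now determine the loss up to an additive constant that is independent of all three parameters.

\begin{theorem}\label{thm:loss}
Let $u\ge1$, $k\ge r\ge1$, $K=\lfloor k/r\rfloor$ and $\rho_0=(2^u/K^2)^{1/K}$. Write
$\lambda=\lambda(u,r,k)$.
\begin{enumerate}[label=(\roman*)]
\item We have $\rho_0\le\lambda\le\min\{\rho_0+10,\,2^{u/K}\}$. As $u\to\infty$, the ratio
$\lambda/\rho_0$ tends to $1$ uniformly in $k$ and $r$.
\item If $K=1$, then $\lambda=2^u$. If $K=2$ and $u$ is even, then $\lambda=(1+2^{u/2})/2$.
\item In all cases $\lambda>1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $L=2^u$. We use Theorem~\ref{thm:reduction} throughout.

(i) If $L<K^2$, then $\rho_0<1\le\lambda$. Otherwise Lemma~\ref{lem:markov} gives
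$R(L,j)^{1/j}\ge(L/K^2)^{1/j}\ge\rho_0$ for all $j\le K$. The bound $2^{u/K}$ follows from
$R(L,K)\le L$. For the remaining bound, put $\rho=\rho_0+10$ and
\[
  P=\frac L{K^2}\,\Phi_K+\frac{10\rho^{K-1}}K\,m_K,\qquad
  b=1-\frac{10(K-1)}{K\rho}>0.
\]
Let $y\in S_L$ and $\tau=m_K(y)^{1/K}$. By Lemma~\ref{lem:spike}(i) and the inequality
$x^K\ge Kx-(K-1)$ for $x\ge0$,
\[
  P(y)\ge1-10\tau+\frac{10}{K\rho}(\rho\tau)^K\ge b.
\]
By Proposition~\ref{prop:bounded} and $\rho_0^K\le\rho^{K-1}(\rho-10)$,
\[
  P(y)\le\rho_0^K+\frac{10\rho^{K-1}}K\le\rho^{K-1}\Bigl(\rho-10+\frac{10}K\Bigr)=\rho^Kb.
\]
This calculation works for every $L$. Together with Lemma~\ref{lem:markov}, it shows that
\begin{equation}\label{eq:R}
  (L/K^2)^{1/K}\le R(L,K)^{1/K}\le(L/K^2)^{1/K}+10\qquad\text{for all }L,K\ge1.
\end{equation}
In particular $1\le\lambda/\rho_0\le\min\{1+10/\rho_0,\,K^{2/K}\}$. For $K\le\sqrt u$ we have
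$\rho_0\ge2^{\sqrt u}/3$, so the first term tends to $1$. For $K>\sqrt u$ the second term does.

(ii) The case $K=1$ is contained in (i). Let $L=\ell^2$ with $\ell$ an integer. It suffices to show
$R(L,2)=(\ell+1)^2/4$. Consider
\[
  P(y)=\sum_iy_i^2-\frac1{L+\ell}\Bigl(\sum_iy_i\Bigr)^2
\]
on $S_L$, say with $y_1=1$. With $W=\sum_iy_i$ we have $P(y)\le W-W^2/(L+\ell)\le\ell(\ell+1)/4$. By the
Cauchy--Schwarz inequality,
\[
  W^2\le\bigl((\ell+1)+(L-1)\bigr)\Bigl(\frac1{\ell+1}+\sum_{i\ge2}y_i^2\Bigr),
\]
so $P(y)\ge\ell/(\ell+1)$. Hence $R(L,2)\le(\ell+1)^2/4$.

Conversely, by averaging over permutations, an optimal quadratic form can be chosen symmetric. It then
depends only on $\sum_iy_i$ and $\sum_iy_i^2$. These sums equal $L+\ell$ and $2(L+\ell)$ both for
$(\ell+1,1,\dots,1)$ and for the vector with $(L+\ell)/2$ entries $2$ and all other entries $0$. Thus
$(\ell+1)^2\le4R(L,2)$.

(iii) If $R(L,j)=1$, one polynomial would equal $y_1^j$ on a nonempty open set and $y_2^j$ on another,
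which is impossible. \qed
\end{proof}

By (iii), the lossless rewriting in Example~\ref{ex:robot} does not generalize: even for one open atom,
no fixed width is lossless for all DNCOPs.

\begin{example}
Let $r=1$. With two open atoms, width one has loss $4$ and width two has loss $3/2$, whereas summing
the squared counts of the scenarios guarantees only $2$. With $30$ open atoms and width three, the
optimal loss lies between $492$ and $503$, whereas summing cubes guarantees $1024$.
\end{example}

\begin{remark}
A natural recipe is to choose a prior $\pi$ over the scenarios and a polynomial disutility $Q$ of degree
at most $K$, and to use $g=\sum_i\pi_iQ(c_i)$. This cannot guarantee a loss below $2^{u/K}$, even if
$\pi$ and $Q$ depend on the DNCOP. Indeed, the limit form in the proof of Theorem~\ref{thm:reduction}
then has no mixed monomials, so its value at $(1,\dots,1)$ is the sum of its values at the $2^u$ unit
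vectors. For fixed $K\ge2$ and large $u$, the recipe is therefore suboptimal.
\end{remark}

\subsection{The Least Width for a Given Loss}
A designer is more likely to fix a tolerable loss and ask how wide the norms must be. An additive error
of $10$ in the loss is too coarse for this, and we use the second part of Lemma~\ref{lem:spike}.

\begin{theorem}\label{thm:width}
Fix $\rho>1$. For $u,r\ge1$, the least $k\ge r$ with $\lambda(u,r,k)\le\rho$ is $rK^*$, where $K^*$
does not depend on $r$ and
\[
  K^*=\frac{u-2\log_2u}{\log_2\rho}+O_\rho(1).
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:reduction}, $\lambda$ is a nonincreasing function of $K=\lfloor k/r\rfloor$ for
fixed $u$, and it is at most $2^{u/K}$. So there is a least sufficient value $K^*$, and the least width
is $rK^*$. Let $L=2^u$. By Theorem~\ref{thm:loss}(i), every sufficient $K$ satisfies $K^2\rho^K\ge L$.

Conversely, take $c$ and $K_0$ from Lemma~\ref{lem:spike}(ii) for $\sigma=\rho^{-1/2}$, and enlarge
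$K_0$ so that $\rho^{K_0/2}\ge2$. For $K\ge K_0$ put
\[
  P=\frac L{cK^2}\,\Phi_K+\rho^{K/2}m_K.
\]
On $S_L$ both summands are nonnegative by Proposition~\ref{prop:bounded}. The first is at least $1$ if
$m_K\le\sigma^K$, and the second is at least $1$ otherwise. Moreover $P\le L/(cK^2)+\rho^K/2$. Hence
every $K\ge K_0$ with $K^2\rho^K\ge2L/c$ is sufficient.

Let $x_u=(u-2\log_2u)/\log_2\rho$. For fixed real $t$ and $x=x_u+t$, the ratio $x^2\rho^x/L$ tends to
$\rho^t/(\log_2\rho)^2$ as $u\to\infty$. This limit is below $1$ for sufficiently negative $t$, and
above $2/c$ for sufficiently large $t$. Since $x^2\rho^x$ increases for $x>0$, it follows that
$K^*-x_u$ is bounded in terms of $\rho$. \qed
\end{proof}

\begin{remark}
The lower bounds concern DNCOPs of unrestricted size, and small ones can be easier. For example, if a
plain DNCOP has only prohibitions with conditions in $\Bool(U)$, then $f_\Delta$ is a maximum of
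nonnegative additive functions. It is then within a factor $\sqrt{|\D|}$ of the square root of an
additive function~\cite[Claim~1]{BCIW12}, which gives a $1$-localization of loss at most $\sqrt{|\D|}$.
\end{remark}

\subsection{Consequences Outside Deontic Logic}
The estimate~\eqref{eq:R} does not mention norms. For each fixed $K\ge2$ and large $L$, it improves the
factor $L^{1/K}$ of~\cite{BCIW12} and the factor $L^{1/(2K)}$ of~\cite{BV06}.

\begin{corollary}\label{cor:beyond}
\begin{enumerate}[label=(\roman*)]
\item If $f$ is a maximum of $L$ nonnegative additive functions on $\{0,1\}^m$, then some polynomial $g$
of degree at most $K$ satisfies $f\le g^{1/K}\le((L/K^2)^{1/K}+10)f$ on $\{0,1\}^m$.
\item For fixed $K$ and $L\to\infty$, the least $\alpha$ for which some form $H$ of degree $2K$
satisfies $\|x\|_\infty\le H(x)^{1/(2K)}\le\alpha\|x\|_\infty$ on $\mathbb R^L$ is
$(1+o(1))(L/K^2)^{1/(2K)}$.
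\end{enumerate}
\end{corollary}
\begin{proof}
For (i), substitute the additive functions into a form attaining $R(L,K)$. For (ii), averaging $H$ over
all sign changes preserves the inequalities and yields a form of degree $K$ in $x_1^2,\dots,x_L^2$. So
the least $\alpha$ is $R(L,K)^{1/(2K)}$. Now apply~\eqref{eq:R}. \qed
\end{proof}

\section{Conclusions and Future Work}
Norms about unknown facts can be approximated by local norms, provided that these may depend on the
agent's other decisions. For exogenous DNCOPs we determined the worst-case terms of this exchange: the
loss for a given width up to an absolute additive constant, and the ratio of the widths for a given
loss up to an additive constant depending on that loss. Decision-dependent norms such as CTDs can thus
be forced by uncertainty alone, even when the original norms contain none.

Our results concern what local norms can express. The construction goes through all scenarios and can
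produce exponentially many norms in $k$, so it is not a polynomial-time algorithm for non-local DNCOPs.

Some questions remain open. We do not know the exact value of $\lambda$ for $K\ge3$. Our forms are not
monotone in general: for $L=4$, the optimal quadratic form above prefers the scenario counts
$(3,1,1,1)$ to $(3,0,0,0)$. It would be useful to know the optimal loss of localizations that never
prefer a dominated decision. Finally, without exogeneity a decision can change the set of scenarios,
and a different measure of ignorance seems to be needed.

\appendix
\section{Proof of Lemma~\ref{lem:spike}}
For a power series $H$, let $|H|_K=\sum_{j=0}^K|[z^j]H|$. This seminorm is submultiplicative, and
$|[z^K](\kappa H)|\le K|H|_K$.

By symmetry assume $y_1=1$, and let $y'=(0,y_2,\dots,y_L)$. For $t\in[0,1]$ put
$H_t=G_{y'}+(4t/L)\kappa$, so that $H_0=G_{y'}$ and $H_1=G_y$. Differentiating $\log H_t$ in $t$, and
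using $\Phi_K(y')\ge0$ from Proposition~\ref{prop:bounded}, we get
\begin{equation}\label{eq:path}
  \Phi_K(y)=\Phi_K(y')+\frac KL\int_0^1[z^K]\frac\kappa{H_t}\,dt
  \ \ge\ \frac KL\min_{t\in[0,1]}\,[z^K]\frac\kappa{H_t}.
\end{equation}

\paragraph{Part (i).}
If $\tau\ge1/10$, the claim follows from $\Phi_K(y)\ge0$. Let $\tau<1/10$. For $1\le j\le K$, the power
mean inequality gives $0\le[z^j]H_t\le4j\,m_j(y)\le4j\tau^j$. Hence
$|H_t-1|_K\le4\tau/(1-\tau)^2<1$, and the geometric series gives
\[
  |1/H_t-1|_K\le\frac{4\tau}{(1-\tau)^2-4\tau}\le10\tau.
\]
Therefore $[z^K](\kappa/H_t)\ge K(1-10\tau)$, and~\eqref{eq:path} proves the claim.

\paragraph{Part (ii).}
Let $x=\sqrt\sigma$ and $M=C(x)^2$. Write $H_t=A+E$, where
\[
  A(z)=1+\frac4L\sum_{y_i\le x}\kappa(y_iz)
\]
and $E$ collects the contributions of the coordinates above $x$, including the first. The fraction of
these coordinates is at most $m_K(y)/x^K\le x^K$. So $0\le[z^j]E\le4jx^K$ for all $j$, and
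$|E|_K\le\varepsilon_K$, where $\varepsilon_K=2K(K+1)x^K$.

Next we bound the coefficients of $1/A=\sum_jb_jz^j$. The function $A(z/x)$ equals $G_{y''}(z)$, where
$y''_i=y_i/x$ if $y_i\le x$ and $y''_i=0$ otherwise. By~\eqref{eq:sector} and conjugation, it takes no
value in $(-\infty,0]$ on the unit disc. The principal branch of $A(z/x)^{-1/2}$ thus has positive real
part and value $1$ at $0$. By Carath\'eodory's lemma, its coefficients are bounded in modulus by those
of $C$. Squaring gives $|b_j|\le4jx^j$ for $j\ge1$. Consequently
\[
  \sum_j|b_j|\le M,\qquad\sum_jb_j=\frac1{A(1)}\ge\frac1M,\qquad\sum_jj|b_j|\le M',
\]
where $M'=4\sum_jj^2x^j$. It follows that
\[
  [z^K]\frac\kappa A=K\sum_jb_j-\sum_j\min(j,K)\,b_j\ge\frac KM-M'.
\]
Finally, $1/H_t-1/A=\sum_{n\ge1}(-E)^n/A^{n+1}$ as formal power series. Once $M\varepsilon_K<1$, we
obtain
\[
  [z^K]\frac\kappa{H_t}\ge\frac KM-M'-\frac{KM^2\varepsilon_K}{1-M\varepsilon_K}.
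\]
Since $\varepsilon_K\to0$, the right-hand side is at least $K/(2M)$ for all $K\ge K_0$, where $K_0$
depends only on $\sigma$. By~\eqref{eq:path}, the claim holds with $c=1/(2M)$. \qed

\end{document}
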